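\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Exact convergence rates of golden ratio algorithms\\ for semialgebraic monotone equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The explicit golden ratio algorithm is known to converge $R$-linearly when the bifunction is strongly pseudomonotone. In this paper we determine which rates are possible without that assumption, for a solvable equilibrium problem in $\R^m$ whose bifunction is monotone, semialgebraic and of Lipschitz type. Such a problem has a finite set of positive rational exponents with the following property: every run either converges $R$-linearly, or has an error bounded above and below by multiples of $n^{-\beta}$ with $\beta$ in this set. In the second case the residual has the exact order $n^{-1-\beta}$ in quadratic mean. We assume neither smoothness, nor an error bound, nor uniqueness of the solution. The same alternative is proved for the extragradient method and for the iterates of every semialgebraic averaged map with a fixed point. When the problem derives from a semialgebraic convex function, possibly nonsmooth, we also prove in the second case that $n^{\beta}(x_n-x^*)$ has a nonzero limit, a discrete form of Thom's gradient conjecture. Polynomial examples show that this limit need not exist for monotone problems, and that the alternative itself fails for pseudomonotone ones.
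\end{abstract}

\section{Introduction}\label{intro}
This paper is about the speed of iterative methods for the equilibrium problem (shortly, EP) of \cite{BO1994}, a model which contains convex programs, saddle point problems, variational inequalities and Nash games. The extragradient method \cite{QMH2008} solves two convex programs per iteration. Building on the golden ratio algorithms of Malitsky \cite{M2020} and Vinh \cite{V2018}, Hieu, Strodiot and Muu \cite{HSM2019} proposed an explicit golden ratio algorithm (EGRA) which solves only one, and which needs neither a linesearch nor the Lipschitz-type constants. They proved convergence for pseudomonotone bifunctions and $R$-linear convergence for strongly pseudomonotone ones. Many problems, including the usual Lagrangian formulations of convex programs, are monotone but not strongly pseudomonotone. It is natural to ask how fast the algorithm really is on such a problem.

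The general answers in the literature are upper bounds. Linear convergence of golden ratio algorithms is obtained from an error bound \cite{M2020,STV2026}. Without one, the residual of extragradient-type methods for monotone Lipschitz variational inequalities is $O(n^{-1/2})$, which is tight in the worst case \cite{COZ2022}. For semialgebraic data an error bound always holds with some H\"older exponent $\gamma$. When $\gamma<1$, Borwein, Li and Tam \cite{BLT2017} deduced from it that averaged iterations have the error $O(n^{-\gamma/(2(1-\gamma))})$. These estimates do not say that a given run has a rate at all. They leave room for errors like $n^{-1}\log n$, $n^{-\sqrt2}$ or $e^{-\sqrt n}$, and for runs which keep alternating between two orders.

More is known in the presence of an objective function. The {\L}ojasiewicz inequality gives upper rates for subgradient flows and proximal methods \cite{K1998,BDL2007,AB2009}. Kurdyka, Mostowski and Parusi\'nski \cite{KMP2000} attached a rational characteristic exponent to each convergent trajectory of an analytic gradient flow, and proved Thom's conjecture that its secants converge; see also Choi and Hung \cite{CH2024} for exact rates. The conjecture is false for general convex functions \cite{DLS2010}. For discrete methods, exact rates of alternating projections were computed for special pairs of semialgebraic sets by Ochiai, Sekiguchi and Waki \cite{OSW2024}. A monotone equilibrium problem, however, is in general nonsmooth and has no objective function.

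In this paper we classify the rates for solvable, monotone, semialgebraic, Lipschitz-type problems in $\R^m$, under the usual convexity and semicontinuity assumptions. There is a finite set $\mathcal B$ of positive rational numbers, depending only on the problem, such that every run of EGRA either converges $R$-linearly or satisfies
\[
c\,n^{-\beta}\le \|x_n-x^*\|\le c'\,n^{-\beta}\qquad\text{for all large } n,
\]
with $\beta\in\mathcal B$ and $c,c'>0$. In the latter case the residual used in the experiments of \cite{HSM2019} has the exact order $n^{-1-\beta}$ in quadratic mean (Theorem \ref{theo2}). This is a case of a theorem on semialgebraic maximal monotone operators (Theorem \ref{theo1}), which also covers the proximal point, extragradient, forward-backward and Douglas--Rachford methods. If the operator is the subdifferential of a semialgebraic convex function, we prove moreover that $n^\beta(x_n-x^*)$ converges to a nonzero vector whenever the convergence is not linear (Theorem \ref{theo3}). The results are asymptotic, and the constants depend on the run.

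The proof has two parts. First we estimate, for a semialgebraic monotone map, the three-point expression which appears in the stepsize rule of EGRA. This excludes slow, almost undamped rotations and yields an inequality which replaces the missing objective function. Then we show that near a solution the resolvent acts on only finitely many time scales, and that a run which has reached a slow scale cannot return to a faster one.

The paper is arranged as follows. Sect.~\ref{pre} recalls the definitions and tools. Sect.~\ref{main} presents the algorithm and establishes its rates. Sect.~\ref{example} gives examples which show the limits of the results.

\section{Preliminaries}\label{pre}
Let $C\subset\R^m$ be nonempty, closed and convex, and let $f:C\times C\to\R$ vanish on the diagonal. We consider the problem
\begin{equation}
\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0 \text{ for all } y\in C. \tag{EP}
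\end{equation}
The bifunction is \emph{monotone} if $f(x,y)+f(y,x)\le0$ on $C\times C$, and \emph{pseudomonotone} if $f(x,y)\ge0$ implies $f(y,x)\le 0$. It is of \emph{Lipschitz type} if, for some $c_1,c_2>0$,
\[
f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2\qquad (x,y,z\in C).
\]
For a convex lower semicontinuous $g:C\to\R$, the minimizer $y=\prox_{\lambda g}(x)$ of $\lambda g+\frac12\|\cdot-x\|^2$ over $C$ is characterized by
\begin{equation}\label{prox}
\lambda\,(g(z)-g(y))\ge\ip{x-y}{z-y}\qquad(z\in C).
\end{equation}
We write $a\lesssim b$ if $a\le cb$ with a constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$. For sequences this is required only for large $n$, and $c$ does not depend on $n$. A sequence converges \emph{$R$-linearly} to $x^*$ if $\limsup\|x_n-x^*\|^{1/n}<1$, and \emph{$Q$-linearly} if $\|x_{n+1}-x^*\|\le\rho\|x_n-x^*\|$ for some $\rho<1$ and all large $n$.

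For a maximal monotone operator $A$ on $\R^m$ we set
\[
S=A^{-1}(0),\qquad J_t=(I+tA)^{-1},\qquad F=I-J_1 .
\]
The maps $J_t$ and $I-J_t$ are firmly nonexpansive, $(x-J_tx)/t\in A(J_tx)$, $S=F^{-1}(0)$, and
\begin{equation}\label{res}
\|x-J_tx\|\le\|x-J_{t'}x\|\le \frac{t'}{t}\,\|x-J_tx\|\qquad(0<t\le t');
\end{equation}
see \cite{BC2011,B1973}.

A set is \emph{semialgebraic} if it is a finite union of sets given by finitely many polynomial equations and inequalities. A function or an operator is semialgebraic if its graph is. We use the following standard facts \cite{BCR1998,DM1996}.
\begin{itemize}
\item[(S1)] A set defined from semialgebraic sets by a first-order formula is semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
\item[(S2)] If $\xi:(0,1)\to\R^k$ is semialgebraic, then for some integer $l\ge1$ the map $s\mapsto\xi(s^l)$ is given, for small $s>0$, by a convergent Laurent series with finitely many negative powers.
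\item[(S3)] In a semialgebraic family of subsets of $\R$ the number of connected components is bounded. In a semialgebraic family of functions of one variable, each domain splits into a bounded number of points and open intervals on which the function is $C^1$ and monotone.
\item[(S4)] For a semialgebraic family of functions $\Theta_p:(0,1)\to[0,+\infty]$ there is a finite set $Q\subset\mathbb Q$ with the following property. For each $p$, either $\Theta_p=0$ near $0$, or $\Theta_p=+\infty$ near $0$, or $r^q\Theta_p(r)$ has a finite positive limit as $r\to0$ for some $q\in Q$.
\end{itemize}
Let us recall the reason for (S4). The graph of $\Theta_p$ lies in the zero set of a nonzero polynomial whose degree is bounded independently of $p$, and the leading exponent given by (S2) must balance two monomials of this polynomial.

\section{Explicit Golden Ratio Algorithm}\label{main}
In this section we study the following algorithm from \cite{HSM2019}. Here $[t]_+=\max\{0,t\}$, and a fraction with denominator $0$ is read as $+\infty$.

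\begin{algorithm}[EGRA]\label{alg1}\ \\
\textbf{Initialization:} Let $\varphi=(1+\sqrt5)/2$. Take $\bar x_{-1}\in\R^m$, $x_{-1},x_0\in C$, $\lambda_0>0$ and $0<\mu<\varphi/2$.\\
\textbf{Iterative Steps:} For $n\ge0$ compute
\begin{gather*}
\bar x_n=\frac{(\varphi-1)x_n+\bar x_{n-1}}{\varphi},\qquad x_{n+1}=\prox_{\lambda_nf(x_n,\cdot)}(\bar x_n),\\
\lambda_{n+1}=\min\left\{\lambda_n,\ \frac{\mu(\|x_{n-1}-x_n\|^2+\|x_n-x_{n+1}\|^2)}{2[f(x_{n-1},x_{n+1})-f(x_{n-1},x_n)-f(x_n,x_{n+1})]_+}\right\}.
\end{gather*}
\end{algorithm}

\noindent Our assumptions are:
\begin{itemize}
\item[(A1)] $f$ is monotone and $f(x,x)=0$ for $x\in C$;
\item[(A2)] $f$ is of Lipschitz type;
\item[(A3)] $f(\cdot,y)$ is upper semicontinuous for $y\in C$;
\item[(A4)] $f(x,\cdot)$ is convex and lower semicontinuous for $x\in C$;
\item[(A5)] $C$ and $f$ are semialgebraic, and problem (EP) has a solution.
\end{itemize}
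Define $A_f(p)=\{u: f(p,y)\ge\ip{u}{y-p}\ \text{for all } y\in C\}$ for $p\in C$, and $A_f(p)=\emptyset$ otherwise. The zeros of $A_f$ are the solutions of (EP). The operator is monotone by (A1), and $I+A_f$ is onto under (A1), (A3), (A4) by \cite{BO1994,CH2005}. Hence $A_f$ is maximal monotone. It is semialgebraic by (S1), and
\begin{equation}\label{fA}
f(x,p)\le -f(p,x)\le\ip{u}{p-x}\qquad(x\in C,\ (p,u)\in\gph A_f).
\end{equation}

We need only two properties of the algorithm. They are in the spirit of the relative error criterion of Solodov and Svaiter \cite{SS1999}.

\begin{definition}\label{def}
Let $A$ be maximal monotone. A sequence $\{w_n\}$ is \emph{proximal-like for $A$} if there are a constant $M\ge1$, points $x_n$, and numbers $d_n,e_n\ge0$, $\tau_n\in[M^{-1},M]$ such that, for all large $n$ and all $(p,u)\in\gph A$,
\begin{gather}
\|w_{n+1}-p\|^2+e_{n+1}+M^{-1}d_n^2\le\|w_n-p\|^2+e_n+2\tau_n\ip{u}{p-x_n},\tag{P1}\\
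\max\{\sqrt{e_n},\ \|x_n-w_n\|,\ \|w_{n+1}-w_n\|\}\le Md_n.\tag{P2}
\end{gather}
\end{definition}

\begin{lemma}\label{egra}
Under {\rm(A1)--(A4)}, the sequence $w_n=\bar x_n$ of Algorithm \ref{alg1} is proximal-like for $A_f$. One can take for $x_n$ the iterates of the algorithm, for $\{\tau_n\}$ a convergent sequence, and
\[
d_n^2=\|x_n-x_{n-1}\|^2+\|x_{n+1}-x_n\|^2+\|\bar x_n-x_n\|^2 .
\]
\end{lemma}
\begin{proof}
By (A2), $\{\lambda_n\}$ decreases to a positive limit. Put $\vartheta=(\varphi-1)/\varphi$, $a_n=\varphi\lambda_n/\lambda_{n-1}$ and $b_n=\mu\lambda_n/\lambda_{n+1}$. The proof of \cite[Theorem 1]{HSM2019} derives from \eqref{prox} and the stepsize rule that, for $n\ge1$ and $p\in C$,
\begin{multline*}
\vartheta^{-1}\|\bar x_{n+1}-p\|^2+(a_n-b_n)\|x_{n+1}-x_n\|^2+a_n\|\bar x_n-x_n\|^2\\
\le\vartheta^{-1}\|\bar x_n-p\|^2+b_n\|x_n-x_{n-1}\|^2+2\lambda_nf(x_n,p).
\end{multline*}
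Here $a_n\to\varphi$, $b_n\to\mu<\varphi/2$ and $a_n-b_n\to\varphi-\mu>\varphi/2$. In view of \eqref{fA}, this gives (P1) with $\tau_n=\vartheta\lambda_n$ and $e_n=\frac12\vartheta\varphi\|x_n-x_{n-1}\|^2$. Property (P2) follows from $\bar x_{n+1}-\bar x_n=\vartheta(x_{n+1}-\bar x_n)$.
\end{proof}

\begin{remark}\label{others}
The following methods are also proximal-like, with $e_n=0$ and constant $\tau_n$.

(i) The extragradient method $x_n=\prox_{\lambda f(w_n,\cdot)}(w_n)$, $w_{n+1}=\prox_{\lambda f(x_n,\cdot)}(w_n)$ with $0<2\lambda\max\{c_1,c_2\}<1$, for $A=A_f$. Indeed, two applications of \eqref{prox} and (A2) give, as in \cite{QMH2008},
\[
\|w_{n+1}-p\|^2+(1-2\lambda c_1)\|w_n-x_n\|^2+(1-2\lambda c_2)\|w_{n+1}-x_n\|^2\le\|w_n-p\|^2+2\lambda f(x_n,p).
\]

(ii) The forward-backward method $w_{n+1}=(I+\lambda A_1)^{-1}(w_n-\lambda Bw_n)$ for $A=A_1+B$, where $A_1$ is maximal monotone, $B$ is $L^{-1}$-cocoercive and $0<\lambda L<2$. Cocoercivity gives $\ip{Bw_n-Bp}{w_{n+1}-p}\ge-\frac L4\|w_{n+1}-w_n\|^2$, whence
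\[
\|w_{n+1}-p\|^2+(1-\lambda L/2)\|w_{n+1}-w_n\|^2\le\|w_n-p\|^2+2\lambda\ip{u}{p-w_{n+1}}.
\]
The case $B=0$ is the proximal point method.

(iii) The iteration $w_{n+1}=\mathcal Tw_n$ of an $\alpha$-averaged map, $0<\alpha<1$, for $A=I-\mathcal T$. This operator is $(2\alpha)^{-1}$-cocoercive. Therefore, with $d_n=\|w_{n+1}-w_n\|$ and $x_n=w_n-\alpha^{-1}Aw_n$,
\[
\|w_{n+1}-p\|^2+(\alpha^{-1}-1)d_n^2\le\|w_n-p\|^2+2\ip{u}{p-x_n}.
\]
\end{remark}

From now on $A$ is maximal monotone, $S\neq\emptyset$, and $\{w_n\}$ is proximal-like for $A$. After deleting finitely many terms, (P1) and (P2) hold for all $n\ge0$. We put $t_n=\sum_{k<n}\tau_k$.

\begin{lemma}\label{basic}
{\rm(i)} For $(p,u)\in\gph A$ and $k\ge0$,
\[
\|w_{n+k}-w_n\|\le2\|w_n-p\|+Md_n+M^3k\|u\|.
\]
{\rm(ii)} $\|F(w_n)\|+\|F(x_n)\|\lesssim d_n$.\\
{\rm(iii)} The sequences $\{w_n\}$ and $\{x_n\}$ converge to a point $x^*\in S$. The numbers $R_n=(\|w_n-x^*\|^2+e_n)^{1/2}$ tend to $0$ and satisfy
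\begin{equation}\label{fejer}
R_{n+1}^2+M^{-1}d_n^2\le R_n^2 .
\end{equation}
\end{lemma}
\begin{proof}
(i) Let $V_n=\|w_n-p\|^2+e_n$. By (P1) and (P2),
\[
V_{n+1}\le V_n+2M\|u\|\sqrt{V_n}+2M^2\|u\|d_n-M^{-1}d_n^2\le(\sqrt{V_n}+M^3\|u\|)^2 .
\]
Hence $\|w_{n+k}-p\|\le\|w_n-p\|+Md_n+M^3k\|u\|$.

(ii) Use (P1) with $p=J_1w_n$ and $u=w_n-p=F(w_n)$. The left side is at least $\|u\|^2-2Md_n\|u\|$, and $\ip{u}{p-x_n}\le-\|u\|^2+Md_n\|u\|$. So
\[
2M^{-1}\|u\|^2\le M^2d_n^2+2M(1+M)d_n\|u\|,
\]
and $\|u\|\lesssim d_n$. The bound for $x_n$ follows since $F$ is nonexpansive.

(iii) For $p\in S$, (P1) with $u=0$ shows that $V_n$ is nonincreasing and $\sum d_n^2<\infty$. Thus $e_n\to0$, and by (ii) the bounded sequence $\{w_n\}$ has a cluster point $x^*\in S$. It remains to take $p=x^*$.
\end{proof}

The next lemma compares the sequence with a continuous trajectory.

\begin{lemma}\label{compare}
Let $y:[t_n,\infty)\to\R^m$ be Lipschitz. Suppose that for almost every $t$ there is $\hat y(t)$ with $-\dot y(t)\in A\hat y(t)$ and $\|\hat y(t)-y(t)\|\le\|\dot y(t)\|$. Then, for $l\ge n$,
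\[
\|w_l-y(t_l)\|^2+\frac1{2M}\sum_{k=n}^{l-1}d_k^2\le\|w_n-y(t_n)\|^2+e_n+20M^6\int_{t_n}^{t_l}\|\dot y\|^2dt .
\]
\end{lemma}
\begin{proof}
Let $w(t)$ be the piecewise affine function with $w(t_k)=w_k$, and let $m_k=(w_k+w_{k+1})/2$. On $(t_k,t_{k+1})$ we have
\begin{align*}
\frac12\frac{d}{dt}\|w-y\|^2={}&\ip{\dot w}{w-m_k}+\big[\ip{\dot w}{m_k-\hat y}-\ip{\dot y}{x_k-\hat y}\big]\\
&+\ip{\dot w-\dot y}{\hat y-y}+\ip{\dot y}{x_k-w}.
\end{align*}
The first term has integral zero over this interval. Since $\|w_{k+1}-p\|^2-\|w_k-p\|^2=2\tau_k\ip{\dot w}{m_k-p}$, (P1) with $(p,u)=(\hat y,-\dot y)$ bounds the bracket by $(e_k-e_{k+1}-M^{-1}d_k^2)/(2\tau_k)$. By (P2), the last two terms together are at most
\[
3M^2d_k\|\dot y\|+\|\dot y\|^2\le \frac{d_k^2}{4M\tau_k}+10M^6\|\dot y\|^2 .
\]
Integrating and summing over $k$ gives the result.
\end{proof}

\subsection{An energy inequality}
Along a gradient trajectory of a smooth convex function $g$ with minimizer $x^*$ one has
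\[
\int_0^\infty\|\dot y\|^2dt\le g(y(0))-g(x^*)\le\|y(0)-x^*\|\,\|\nabla g(y(0))\|.
\]
In this part we show that the two outer terms can still be compared when there is no function $g$. We assume that $A$ is semialgebraic, fix $x^*\in S$, and translate so that $x^*=0$.

For triples $Y=(y_0,y_1,y_2)$ and $U=(u_0,u_1,u_2)$ of vectors, with indices modulo $3$, let $b_Y,b_U$ be their barycenters and put
\[
\Omega(Y,U)=\sum_i\ip{y_{i+1}-y_{i-1}}{u_i}.
\]
This bilinear form does not change when either triple is translated. Below, $U$ is always attached to $Y$ by $u_i=F(y_i)$, and we write
\[
\omega_{ij}=\ip{y_i-y_j}{u_i-u_j}\ge0,\qquad \omega(Y)=\omega_{01}+\omega_{12}+\omega_{02}.
\]
For the bifunction $\ip{F(x)}{y-x}$, the three-point expression in the stepsize rule of EGRA is $\Delta(Y)=\ip{u_0-u_1}{y_2-y_1}$. A direct expansion gives $2\Delta(Y)+\Omega(Y,U)=\omega_{01}+\omega_{12}-\omega_{02}$. Hence
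\begin{equation}\label{Delta}
2|\Delta(Y)|\le|\Omega(Y,U)|+\omega(Y).
\end{equation}
Let $\mathcal D$ be the set of $(R,v,T,h)\in(0,\infty)^4$ with $Tv\ge R$ and $hv\le32R$. Call $Y$ \emph{admissible} for such parameters if $\|y_i\|\le R$, $\|u_i\|\le v$ and $\|y_i-y_j\|\le2hv$ for all $i,j$. Then $|\Omega(Y,U)|\le6hv^2$. Define the semialgebraic function
\[
\kappa(R,v,T,h)=\sup\left\{\frac{|\Omega(Y,U)|}{hv^2+T\omega(Y)/h}:\ Y\text{ admissible}\right\}\in[0,6].
\]

\begin{lemma}\label{three}
For every $\varepsilon>0$ there is $K_1\ge1$ such that, whenever $h_0\ge K_1$ and $Tv\ge K_1R$,
\[
\sum_{j\ge0:\ 2^jh_0v\le32R}\kappa(R,v,T,2^jh_0)\le\varepsilon .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: comparison of two triples.} For two triples $Y,Y'$, the nine numbers $I_{ik}=\ip{y_i-y'_k}{u_i-u'_k}$ are nonnegative. Expanding them, we find
\begin{gather*}
\sum_i(I_{i,i+1}-I_{i+1,i})=\Omega(Y,U')-\Omega(Y',U),\\
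\sum_{i,k}I_{ik}=9\ip{b_Y-b_{Y'}}{b_U-b_{U'}}+\omega(Y)+\omega(Y').
\end{gather*}
Consequently
\begin{equation}\label{two}
|\Omega(Y,U')-\Omega(Y',U)|\le9\|b_Y-b_{Y'}\|\,\|b_U-b_{U'}\|+\omega(Y)+\omega(Y').
\end{equation}
To an admissible triple attach the normalized data
\[
\Xi=(b_Y/R,\ \hat Y,\ \hat U),\qquad\hat Y=\big((y_i-b_Y)/(hv)\big)_i,\qquad\hat U=U/v,
\]
which are bounded by an absolute constant. For $0<\delta<1$, call the triple \emph{$\delta$-bad} if the quotient in the definition of $\kappa$ exceeds $\delta$. Then $|\Omega(\hat Y,\hat U)|>\delta$ and $\omega(Y)\le6h^2v^2/(\delta T)$.

Let $Y,Y'$ be $\delta$-bad for parameters $(R,v,T,h)$ and $(R',v',T',h')$ whose entries differ by factors of at most $2$. We have
\[
\frac{\Omega(Y,U')-\Omega(Y',U)}{vv'}=(h-h')\,\Omega(\hat Y,\hat U)+h\,\Omega(\hat Y,\hat U'-\hat U)-h'\,\Omega(\hat Y'-\hat Y,\hat U).
\]
So \eqref{two} gives, with an absolute constant,
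\begin{equation}\label{key}
\delta\left|\frac{h'}h-1\right|\lesssim\|\Xi-\Xi'\|+\frac{\|b_Y-b_{Y'}\|\,\|b_U-b_{U'}\|}{hv^2}+\frac h{\delta T}.
\end{equation}

\emph{Step 2: $\kappa\to0$ uniformly on $\mathcal D$ when both $h$ and $K=Tv/R$ tend to infinity.} Suppose not. By (S1) there are $\delta>0$ and a semialgebraic curve, indexed by $s\in(0,1)$, of parameters in $\mathcal D$ and of $\delta$-bad triples, along which $h,K\to\infty$ as $s\to0$. By (S2) we may assume that all its components are Laurent series in $s$. Then $h$ has a pole at $0$, and the bounded function $\Xi$ is analytic at $0$. Compare the points $s$ and $s'=(1+\eta)s$, where
\[
\eta=\frac{hv}{R\sqrt K}\le\frac{32}{\sqrt K}\to0 .
\]
Each of $R,v,T,h$ changes by a factor $1+O(\eta)$. For small $s$ we have $|h'/h-1|\ge\eta/2$ and
\[
\|\Xi-\Xi'\|=O(s\eta),\qquad\|b_Y-b_{Y'}\|=O(\eta R),\qquad\|b_U-b_{U'}\|=O(\eta v).
\]
Since $\eta^2R/(hv)=h/T=\eta/\sqrt K$, relation \eqref{key} becomes $\eta=O(s\eta+\eta/\sqrt K)$. This is impossible as $s\to0$.

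\emph{Step 3: $\kappa$ cannot exceed $\delta$ on a long range of $h$.} Let $\Lambda(\delta)$ be the supremum of $1$ and of the ratios $h_2/h_1$ such that, for some $(R,v,T)$, the function $\kappa(R,v,T,\cdot)$ is defined and exceeds $\delta$ on $[h_1,h_2]$. We claim that $\Lambda(\delta)<\infty$.

Select a $\delta$-bad triple semialgebraically on $\{\kappa>\delta\}$, and put $\theta=c_0\delta^2$ with a small absolute constant $c_0$. Fix $(R,v,T)$. By (S3), the set $\{h:\kappa>\delta\}$ splits into points and open intervals on which $\Xi$ is $C^1$, its coordinates are monotone, and either $h\|d\Xi/dh\|>\theta$ throughout or $h\|d\Xi/dh\|\le\theta$ throughout. The number of pieces is bounded independently of $(R,v,T)$. So it suffices to bound the ratio of the endpoints of each interval.

On an interval of the first kind, the logarithm of this ratio is at most $\theta^{-1}\int\|d\Xi\|$. This is bounded because the coordinates of $\Xi$ are monotone and bounded.

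Suppose that an interval of the second kind contains $[h,2h]$ with $hv\le\theta R$. Take $\eta=hv/(\theta R)\le1$ and $h'=(1+\eta)h$. Then $\|\Xi-\Xi'\|\le\theta\eta$. The middle term on the right of \eqref{key} is at most $\theta^2\eta^2R/(hv)=\theta\eta$, and $h/T\le hv/R=\theta\eta$. Thus $\delta\lesssim\theta/\delta$, which is false if $c_0$ is small. Therefore such an interval either has endpoint ratio at most $2$ or lies in $[\theta R/v,32R/v]$. The claim follows.

\emph{Step 4: summation.} The function $\Lambda$ is semialgebraic, finite and nonincreasing. By (S2), $\Lambda(\delta)\le\delta^{-N}$ on $(0,1/2]$ for some $N$. By (S3), the number of components of $\{h:\kappa>\delta\}$ is bounded independently of $\delta,R,v,T$. Hence, for $k\ge1$, at most $O(k)$ terms of the sum in the lemma exceed $2^{-k}$. Given $k_0$, Step 2 shows that all terms are at most $2^{-k_0}$ if $K_1$ is large. The sum is then $O(\sum_{k>k_0}k2^{-k})$, which is less than $\varepsilon$ for large $k_0$.
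\end{proof}

We now add up these estimates over dyadic scales, in the manner of the sewing lemma \cite{FP2006}.

\begin{proposition}\label{energy}
Let $A$ be maximal monotone and semialgebraic, and let $x^*\in S$. There is a constant $L$ such that every solution of $\dot y=-F(y)$ satisfies
\[
\int_0^\infty\|\dot y\|^2dt\le L\,\|y(0)-x^*\|\,\|F(y(0))\| .
\]
\end{proposition}
\begin{proof}
Let $x^*=0$, $u(t)=F(y(t))$, $v=\|u(0)\|>0$ and $R\ge\|y(0)\|$. Note that $v\le R$. By monotonicity, $\|y(t)\|$ and $\|y(t+h)-y(t)\|$ are nonincreasing in $t$, and hence so is $\|u(t)\|$. By firm nonexpansiveness, and by integrating the derivative of $\frac12\|y(t+h)-y(t)\|^2$,
\begin{equation}\label{lag}
\int_0^\infty\|u(t+h)-u(t)\|^2dt\le\int_0^\infty\ip{u(t+h)-u(t)}{y(t+h)-y(t)}\,dt\le\frac{h^2v^2}2 .
\end{equation}
We claim that there is $K\ge1$, depending only on $A$ and $x^*$, such that $\|u(T)\|\le v/2$ for $T=KR/v$. Assume that $\|u(T)\|>v/2$, and put
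\[
a_h(t)=\ip{u(t)}{y(t)-y(t+h)}=\int_0^h\ip{u(t)}{u(t+s)}\,ds,\qquad P(h)=\frac1{Thv^2}\int_0^Ta_h(t)\,dt .
\]
From $2\ip ab\ge\|a\|^2-\|a-b\|^2$, from \eqref{lag} and from $\|y\|\le R$, we get
\begin{equation}\label{ends}
\frac18-\frac{h^2}T\le P(h)\le\frac{2R}{hv}.
\end{equation}
Let $hv\le32R$. The triple $Y_t=(y(t),y(t+h),y(t+2h))$ is admissible, and
\[
a_{2h}(t)=a_h(t)+a_h(t+h)-\Delta(Y_t).
\]
Since $|a_h|\le hv^2$, the integrals of $a_h(t)$ and $a_h(t+h)$ over $[0,T]$ differ by at most $2h^2v^2$. By \eqref{lag}, $\int_0^T\omega(Y_t)\,dt\le3h^2v^2$. So \eqref{Delta} and the definition of $\kappa$ give
\[
2\int_0^T|\Delta(Y_t)|\,dt\le4Thv^2\kappa(R,v,T,h)+3h^2v^2.
\]
It follows that
\begin{equation}\label{step}
P(h)-P(2h)\le\kappa(R,v,T,h)+\frac{2h}T .
\end{equation}
Put $h_j=2^jK^{1/4}$, and let $l\ge0$ be the first index with $h_lv>32R$. Sum \eqref{step} over $h_0,\dots,h_{l-1}$ and use \eqref{ends} at $h_0$ and $h_l$. As $T\ge K$ and $\sum_{j<l}h_j\le64R/v$, we obtain
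\[
\frac1{16}\le K^{-1/2}+\frac{128}K+\sum_{j<l}\kappa(R,v,T,h_j).
\]
For large $K$ this contradicts Lemma \ref{three}, and the claim is proved.

Now apply the claim repeatedly with $R=\|y(0)\|$. As long as the speed is nonzero, this divides $[0,\infty)$ into intervals with initial speeds $v_j\le2^{-j}v$ and lengths $KR/v_j\ge1$. The $j$th interval contributes at most $KRv_j$ to the integral, so $L=2K$ works.
\end{proof}

\begin{lemma}\label{tail}
If $A$ is semialgebraic, there is a constant $L_1$ such that, for all large $n$ and all $N\ge1$,
\[
\sum_{k\ge n+N}d_k^2\le\frac{L_1^2R_n^2}N,\qquad\text{and hence}\qquad\min_{n+N\le k<n+2N}d_k\le\frac{L_1R_n}N .
\]
\end{lemma}
\begin{proof}
Put $E_n=\sum_{k\ge n}d_k^2$. Apply Lemma \ref{compare} to the solution of $\dot y=-F(y)$, $y(t_n)=w_n$, with $\hat y=J_1y$. By Proposition \ref{energy}, Lemma \ref{basic}(ii) and \eqref{fejer},
\[
E_n\lesssim d_n^2+R_n\|F(w_n)\|\lesssim R_nd_n .
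\]
Thus $E_k\le L_1R_nd_k$ for $k\ge n$. As long as $E_{k+1}>0$, this gives $E_{k+1}^{-1}-E_k^{-1}\ge d_k^2/E_k^2\ge(L_1R_n)^{-2}$. Summation over $n\le k<n+N$ completes the proof.
\end{proof}

\subsection{The exact convergence rate of EGRA}
In this subsection we first find the exponents. The next lemma says that a point which is too slow for one time scale hardly moves before the following one.

\begin{lemma}\label{gap}
Let $A$ be maximal monotone and semialgebraic. There are rational numbers $0=q_0<q_1<\dots<q_\ell$ with the following property, in which $q_{\ell+1}=+\infty$. For all $x^*\in S$, $0\le i\le\ell$ and $\varepsilon>0$ there is $\delta\in(0,1)$ such that
\[
0<r=\|z-x^*\|\le\delta,\qquad\|F(z)\|\le\delta r^{1+q_i},\qquad0<t\le\delta r^{-q_{i+1}}
\]
imply $\|z-J_tz\|\le\varepsilon r$. For $i=\ell$, every finite $t>0$ is allowed.
\end{lemma}
\begin{proof}
For $x^*\in S$, a unit vector $e$ and $c>0$, put
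\[
\Theta_{x^*,e,c}(r)=\sup\{t>0:\ \|(I-J_t)(x^*+re)\|\le cr\},
\]
with $\sup\emptyset=0$. This is a semialgebraic family. Let $q_1<\dots<q_\ell$ be the positive elements of the set $Q$ given by (S4).

Suppose that the assertion fails for some $x^*,i,\varepsilon$. For $\delta=1/j$ take a counterexample $z_j,r_j,s_j$, where $s_j$ is the value of $t$. Along a subsequence, $(z_j-x^*)/r_j\to e$. Put $z_j'=x^*+r_je$, so that $\|z_j'-z_j\|=o(r_j)$, and put $s_j'=\sqrt j\,r_j^{-q_i}\ge1$. By \eqref{res} and the nonexpansiveness of $I-J_t$,
\[
\|z_j'-J_{s_j'}z_j'\|\le s_j'\|F(z_j)\|+o(r_j)=o(r_j).
\]
So $\Theta=\Theta_{x^*,e,\varepsilon/2}$ satisfies $\Theta(r_j)\ge\sqrt j\,r_j^{-q_i}$ for large $j$. By (S4), either $\Theta=+\infty$ near $0$, or $i<\ell$ and $\Theta(r)\gtrsim r^{-q_{i+1}}$ near $0$. In both cases $s_j<\Theta(r_j)$ for large $j$. By \eqref{res} again, $\|z_j-J_{s_j}z_j\|\le\varepsilon r_j/2+o(r_j)$, a contradiction.
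\end{proof}

We put $\mathcal B(A)=\{1/q_1,\dots,1/q_\ell\}$. This finite, possibly empty, set of positive rational numbers depends only on $A$.

\begin{theorem}\label{theo1}
Let $A$ be a semialgebraic maximal monotone operator on $\R^m$ with $S=A^{-1}(0)\ne\emptyset$. Every proximal-like sequence for $A$ converges to some $x^*\in S$, and exactly one of the following holds.
\begin{itemize}
\item[\rm(a)] $w_n\to x^*$, $x_n\to x^*$ and $d_n\to0$, all $R$-linearly.
\item[\rm(b)] There is $\beta\in\mathcal B(A)$ such that
\begin{gather*}
\|w_n-x^*\|\asymp\|x_n-x^*\|\asymp\dist(x_n,S)\asymp n^{-\beta},\\
d_n\gtrsim\|F(x_n)\|\gtrsim n^{-1-\beta},\qquad\sum_{k\ge n}d_k^2\lesssim n^{-1-2\beta}.
\end{gather*}
\end{itemize}
\end{theorem}
\begin{proof}
Convergence was shown in Lemma \ref{basic}. Let $x^*=0$. If some $R_n$ vanishes, (a) holds by \eqref{fejer} and (P2). So assume that $R_n>0$ for all $n$.

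\emph{Step 1: a slow iterate stays in place.} For each $0\le i\le\ell$ there is $\delta_i>0$ such that, for large $n$,
\begin{equation}\label{stall}
d_n\le\delta_iR_n^{1+q_i}\quad\Longrightarrow\quad R_{n+k}\ge R_n/2\ \text{ for all integers } 1\le k\le\delta_iR_n^{-q_{i+1}}.
\end{equation}
Indeed, take $\delta$ from Lemma \ref{gap} for $\varepsilon=1/(10+5M^3)$, and put $r=\|w_n\|\le R_n$. Let $\delta_i\le\delta$ be small and $n$ large. Then the hypothesis in \eqref{stall} gives $Md_n\le R_n/10$, hence $r\ge9R_n/10$ by (P2), and $\|F(w_n)\|\le\delta r^{1+q_i}$ by Lemma \ref{basic}(ii). Therefore $p=J_kw_n$ satisfies $\|w_n-p\|\le\varepsilon r$. Lemma \ref{basic}(i) with $u=(w_n-p)/k$ yields
\[
\|w_{n+k}-w_n\|\le(2+M^3)\varepsilon r+Md_n\le3R_n/10 .
\]
Thus $R_{n+k}\ge\|w_{n+k}\|\ge R_n/2$.

Since $R_n\to0$, \eqref{stall} with $i=\ell$ shows that $d_n\gtrsim R_n^{1+q_\ell}$. Let $i$ be the least index for which
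\begin{equation}\label{least}
d_n\gtrsim R_n^{1+q_i}.
\end{equation}
If $i=0$, then $R_n\to0$ $Q$-linearly by \eqref{fejer}, and (a) follows. Assume now that $i\ge1$, and put $q=q_i$, $\beta=1/q$.

\emph{Step 2: the upper bound.} By \eqref{least} and Lemma \ref{tail}, $R_{n+2N}^{1+q}\lesssim R_n/N$. Hence $R_{n+2N}\le R_n/2$ for some $N=O(R_n^{-q})$. So only $O(2^{jq})$ indices $n$ satisfy $2^{-j-1}<R_n\le2^{-j}$. Summing over $j$, we see that $R_n>2^{-j-1}$ implies $n=O(2^{jq})$. This means that $R_n\lesssim n^{-\beta}$.

\emph{Step 3: the lower bound.} Call $n$ \emph{slow} if $d_n\le\delta_{i-1}R_n^{1+q_{i-1}}$. By the minimality of $i$ there are arbitrarily large slow indices. Let $n$ be one of them, and put $N=\lfloor\delta_{i-1}R_n^{-q}/2\rfloor$. Lemma \ref{tail} and \eqref{stall} give an index $n'\in[n+N,n+2N)$ with
\[
d_{n'}\lesssim R_n^{1+q},\qquad R_{n'}\ge R_n/2 .
\]
Because $q>q_{i-1}$, the index $n'$ is again slow, provided that $n$ exceeds a fixed threshold. By induction we obtain $n_1<n_2<\cdots$ with $R_{n_{j+1}}\ge R_{n_j}/2$ and $n_{j+1}\gtrsim R_{n_j}^{-q}$. For $n_{j+1}\le n\le n_{j+2}$ it follows that
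\[
R_n\ge R_{n_j}/4\gtrsim n_{j+1}^{-\beta}\ge n^{-\beta}.
\]

\emph{Step 4: the remaining estimates.} We now know that $R_n\asymp n^{-\beta}$. Lemma \ref{tail} with $N=n$ gives $\sum_{k\ge n}d_k^2\lesssim n^{-1-2\beta}$. In particular $d_n=o(R_n)$, so by (P2) both $\|w_n\|/R_n$ and $\|x_n\|/R_n$ tend to $1$.

For $p\in S$, the sequence $\|w_n-p\|^2+e_n$ decreases to $\|p\|^2$. Hence $\|w_n\|\le2\dist(w_n,S)+\sqrt{e_n}$, and $\dist(x_n,S)\asymp n^{-\beta}$.

Finally, choose an integer $K$ with $R_{Kn}\le R_n/2$ for large $n$. Lemma \ref{basic}(i) with $(p,u)=(J_1x_n,F(x_n))$ gives, for large $n$,
\[
R_n/3\le\|w_{Kn}-w_n\|\lesssim d_n+n\|F(x_n)\|.
\]
As $d_n=o(R_n)$, we get $\|F(x_n)\|\gtrsim n^{-1-\beta}$. Together with Lemma \ref{basic}(ii), this proves (b).
\end{proof}

We return to Algorithm \ref{alg1}. As in \cite{HSM2019}, we measure its residual by
\[
D_n=\|x_n-\prox_{\lambda f(x_n,\cdot)}(x_n)\|^2
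\]
with a fixed $\lambda>0$.

\begin{theorem}\label{theo2}
Assume {\rm(A1)--(A5)}. For every choice of the starting points, of $\lambda_0>0$ and of $\mu\in(0,\varphi/2)$, the sequence $\{x_n\}$ of Algorithm \ref{alg1} converges to a solution $x^*$ of problem {\rm(EP)}. Either the convergence is $R$-linear, or there is $\beta$ in the finite set $\mathcal B(A_f)\subset\mathbb Q$ such that
\[
\|x_n-x^*\|\asymp n^{-\beta}\qquad\text{and}\qquad\min_{n\le k<2n}D_k\asymp\frac1n\sum_{k=n}^{2n-1}D_k\asymp n^{-2-2\beta}.
\]
\end{theorem}
\begin{proof}
By Lemma \ref{egra} and Theorem \ref{theo1}, it suffices to show that $\|F(x_n)\|\lesssim\sqrt{D_n}\lesssim d_n$. Proximal maps are resolvents. So by \eqref{res}, moving $\lambda$ within a compact subset of $(0,\infty)$ changes $D_n$ only by a bounded factor. For $\lambda=\lambda_n$, nonexpansiveness gives $\sqrt{D_n}\le\|x_n-x_{n+1}\|+\|\bar x_n-x_n\|\le2d_n$.

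For the other inequality take $\lambda=1/(2c_2)$, $x=x_n$, $y=\prox_{\lambda f(x,\cdot)}(x)$ and $z=J_\lambda x$. Add \eqref{prox} to the inequality $\lambda f(z,y)\ge\ip{x-z}{y-z}$, and use (A1) and (A2):
\[
\|y-z\|^2\le\lambda\big(f(x,z)-f(x,y)-f(y,z)\big)\le\lambda c_1\|x-y\|^2+\tfrac12\|y-z\|^2 .
\]
Thus $\|x-z\|\lesssim\|x-y\|$, and \eqref{res} gives $\|F(x_n)\|\lesssim\sqrt{D_n}$.
\end{proof}

By Remark \ref{others}, the same set $\mathcal B(A_f)$ serves for the extragradient and proximal point methods. For averaged maps the residual is nonincreasing, and the statement takes a simpler form.

\begin{corollary}\label{cor}
Let $\mathcal T:\R^m\to\R^m$ be a semialgebraic averaged map with a fixed point. Every orbit $w_{n+1}=\mathcal Tw_n$ either converges $Q$-linearly to a fixed point $x^*$, or satisfies
\[
\|w_n-x^*\|\asymp n^{-\beta}\qquad\text{and}\qquad\|w_{n+1}-w_n\|\asymp n^{-1-\beta}
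\]
for a fixed point $x^*$ and some $\beta$ in the finite set $\mathcal B(I-\mathcal T)\subset\mathbb Q$.
\end{corollary}
\begin{proof}
Use Remark \ref{others}(iii). Here $R_n=\|w_n-x^*\|$, and in case (a) this quantity was shown to decrease $Q$-linearly. The numbers $d_n=\|w_{n+1}-w_n\|$ are nonincreasing, so in case (b) we have $nd_{2n}^2\le\sum_{k\ge n}d_k^2\lesssim n^{-1-2\beta}$.
\end{proof}

\begin{remark}
Corollary \ref{cor} applies to the Douglas--Rachford map of two semialgebraic maximal monotone operators whose sum has a zero. In particular it applies to every semidefinite program with a Karush--Kuhn--Tucker point, without strict complementarity or nondegeneracy. If $\dist(x,S)\lesssim\|x-\mathcal Tx\|^\gamma$ near $x^*$ with $0<\gamma<1$, the second case forces $\beta\ge\gamma(1+\beta)$. So $\beta$ is at least twice the exponent obtained in \cite[Theorem 3.3]{BLT2017}.
\end{remark}

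\begin{remark}
The data of the problem can be included among the parameters in the proof of Lemma \ref{gap}. Hence one finite set of exponents serves for a whole semialgebraic family, for instance for all semidefinite programs of a given size. Also, semialgebraicity enters our proofs only through (S1)--(S4). These facts hold for globally subanalytic sets \cite{DM1996}, so the results remain true for such data. An example is a compact semialgebraic $C$ with $f$ analytic near $C\times C$.
\end{remark}

\subsection{The limit direction for potential problems}
Now suppose that $A=\partial g$ for a convex function $g$. This is the case for $A=A_f$ when
\[
f(x,y)=\ip{\nabla g_1(x)}{y-x}+g_2(y)-g_2(x),
\]
with $g_1$ convex and smooth and $g_2$ convex and lower semicontinuous. Then $g=g_1+g_2$ on $C$ and $g=+\infty$ elsewhere. For such problems the two-sided bound becomes an asymptotic equivalence. The proof applies the classical {\L}ojasiewicz argument \cite{K1998} in rescaled variables; compare \cite{KMP2000,CH2024} for analytic flows.

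\begin{theorem}\label{theo3}
Let $A=\partial g$, where $g:\R^m\to\R\cup\{+\infty\}$ is proper, lower semicontinuous, convex and semialgebraic, and has a minimizer. Let a proximal-like sequence with convergent $\{\tau_n\}$ be in case {\rm(b)} of Theorem \ref{theo1}. Then there is $\xi\ne0$ such that
\[
x_n=x^*+n^{-\beta}\xi+o(n^{-\beta}),
\]
and the same expansion holds for $w_n$. In particular, this is true for every run of Algorithm \ref{alg1} which does not converge $R$-linearly, if {\rm(A1)--(A5)} hold and $A_f=\partial g$.
\end{theorem}
\begin{proof}
We may assume that $x^*=0$ and $g(0)=0$.

\emph{Step 1: passage to continuous time.} By Theorem \ref{theo1}(b) there are $n_j\in[2^j,2^{j+1})$ with $d_{n_j}\lesssim2^{-j(1+\beta)}$. Put $T_j=t_{n_j}\asymp2^j$. On $[T_j,T_{j+1})$ let $x(\cdot)$ solve $-\dot x\in\partial g(x)$ with $x(T_j)=J_1w_{n_j}$. Note that $F(w_{n_j})\in\partial g(x(T_j))$. By \cite[Theorem 3.1]{B1973}, this solution is Lipschitz, and $\dot x=-u$ almost everywhere, where $u(t)$ is the least-norm element of $\partial g(x(t))$. This element exists at every time, and also for the left limit of $x$ at $T_{j+1}$. It satisfies
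\[
\|u(t)\|\le\|F(w_{n_j})\|\lesssim2^{-j(1+\beta)}.
\]
Lemma \ref{compare} with $\hat y=y=x$ gives $\|w_n-x(t_n)\|\lesssim n^{-1/2-\beta}$ for $n_j\le n\le n_{j+1}$, with the left limit at the right endpoint. Hence $t^\beta x(t)$ and $t^{1+\beta}u(t)$ are bounded in norm by a constant $\rho$, and the jump of $t^\beta x(t)$ at $T_j$ is $O(2^{-j/2})$.

Since $t_n/n$ has a positive limit and $\|x_n-w_n\|=o(n^{-\beta})$, it suffices to prove that $t^\beta x(t)$ converges. The limit is then nonzero by Theorem \ref{theo1}(b).

\emph{Step 2: a rescaled potential.} Let $\Sigma$ be the set of $(t,x,u)$ with $t\ge1$, $u\in\partial g(x)$, $t^\beta\|x\|\le\rho$ and $t^{1+\beta}\|u\|\le\rho$. It is semialgebraic because $\beta$ is rational. On $\Sigma$ define
\begin{gather*}
y=t^\beta x,\qquad v=t^{1+\beta}u-\beta y,\\
G=t^{1+2\beta}g(x)-\frac\beta2\|y\|^2,\qquad\Psi=t^{1+2\beta}\big((1+2\beta)g(x)-\beta\ip ux\big).
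\end{gather*}
These functions are bounded, since $0\le g(x)\le\ip ux$. Consider a curve in $\Sigma$, and a point at which $t$, $x$ and $g(x)$ are differentiable. There the subgradient inequality gives $dg(x)=\ip u{dx}$, and therefore
\begin{equation}\label{dG}
dG=\ip v{dy}+\Psi\,\frac{dt}t .
\end{equation}
We claim that $\Psi\to0$ uniformly on $\Sigma$ as $t\to\infty$. Otherwise (S1) gives a semialgebraic curve, parametrized by large $t$, on which $|\Psi|$ stays away from $0$. On this curve $G$ and $y$ are bounded, so $t\,dG/dt\to0$ and $t\,dy/dt\to0$ by (S2). This contradicts \eqref{dG}. By (S2) again, there is a rational $\gamma\in(0,1/2]$ with
\begin{equation}\label{Psi}
|\Psi|\lesssim t^{-\gamma}\quad\text{on }\Sigma .
\end{equation}

\emph{Step 3: a {\L}ojasiewicz inequality.} Put $\psi=\|v\|+t^{-\gamma/2}$. For each $G^*\in\R$ there is $\theta\in[1/2,1)$ such that
\begin{equation}\label{loj}
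|G-G^*|^\theta\lesssim\psi\quad\text{at all points of }\Sigma\text{ where }|G-G^*|\text{ is small}.
\end{equation}
Indeed, the set of values of $|G-G^*|$ either misses an interval $(0,a_0)$ or contains one. In the first case there is nothing to prove. In the second, let $\phi(a)$ be the infimum of $\psi$ on $\{|G-G^*|=a\}$. Select semialgebraically a point of this set with $\psi\le\phi(a)+a$. Along the resulting curve, (S2) shows that, as $a\to0$, the quantity $(a/t)\,dt/da$ is bounded and $a\,dy/da=O(a^\nu)$ for some $\nu\in(0,1/2]$. So \eqref{dG} and \eqref{Psi} give $a\lesssim a^\nu\psi+\psi^2$, whence $\psi\gtrsim a^{1-\nu}$. Thus $\phi(a)\gtrsim a^{1-\nu}$ for small $a$, which is \eqref{loj} with $\theta=1-\nu$.

\emph{Step 4: convergence.} Evaluate $y,v,G$ along the path of Step 1, for large $t$. The subgradients along the path are bounded as stated there. Hence $G$ is Lipschitz between the times $T_j$, and its jump $\sigma_j$ at $T_j$ is $O(2^{-j/2})$. Moreover $t\dot y=-v$ almost everywhere. Put
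\[
H(t)=G(t)+Lt^{-\gamma}+\sum_{T_j>t}|\sigma_j|=G(t)+O(t^{-\gamma}).
\]
This function has no upward jumps. If $L$ is large, \eqref{dG} and \eqref{Psi} give
\[
t\dot H\le-\|v\|^2-t^{-\gamma}\le-\psi^2/2 .
\]
So $H$ decreases strictly to a finite limit $G^*$, and $G(t)\to G^*$. By \eqref{loj} and $\theta\ge1/2$, we have $(H-G^*)^\theta\lesssim\psi$ for large $t$. Therefore
\[
-\frac d{dt}(H-G^*)^{1-\theta}\gtrsim\frac\psi t\ge\|\dot y\| .
\]
Thus $\|\dot y\|$ is integrable at infinity. The jumps of $y$ are summable, so $y(t)$ converges.
\end{proof}

\begin{remark}
By Remark \ref{others}(ii), Theorem \ref{theo3} covers the proximal gradient method. In particular it covers alternating projections between any two intersecting closed convex semialgebraic sets $C_1,C_2$. For this, take $g=\frac12\dist^2(\cdot,C_2)$ on $C_1$ and $\lambda=1$.
\end{remark}

\section{Illustrations}\label{example}
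In this section we treat three examples by direct calculation. In each of them $C$ is the closed unit ball and $f(x,y)=\ip{V(x)}{y-x}$, where $V$ has a Lipschitz constant $L_V$ on $C$. We take $\lambda_0\le\mu/L_V$, so that $\lambda_n=\lambda_0$ for all $n$, and put $\tau=\lambda_0(\varphi-1)/\varphi$. The starting point $\bar x_{-1}=x_{-1}=x_0$ is close to $0$ and has nonzero coordinates.

The examples have a common form. For each real or complex coordinate $z$ of $x$, the corresponding coordinate of $V(x)$ is $b\,h(x)z$. Here $b$ is a constant with positive real part which depends on the coordinate, and $h$ is continuous, zero at $0$ and positive elsewhere. Put $h_n=h(x_n)$ and $\zeta_n=z_n/\bar z_n$, where $z_n$ and $\bar z_n$ denote the coordinates of $x_n$ and $\bar x_n$. While the constraint is inactive, Algorithm \ref{alg1} reads
\[
\bar z_{n+1}=(1-\tau bh_n\zeta_n)\bar z_n,\qquad\zeta_{n+1}=\frac{1-\lambda_0bh_n\zeta_n}{1-\tau bh_n\zeta_n}.
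\]
By induction, $\zeta_n$ stays close to $1$, $|\bar z_n|$ decreases, and the constraint stays inactive. The sums $H_n=\tau\sum_{k<n}h_k$ tend to infinity, for otherwise $x_n$ would have a nonzero limit while $h_n\to0$. Hence $x_n\to0$, $\zeta_n\to1$ and
\begin{equation}\label{log}
\log z_n=-(b+o(1))H_n .
\end{equation}
We also use the following observation: if $h_n=e^{-(a+o(1))H_n}$ with $a>0$, then $H_n/\log n\to1/a$. Indeed, the increments of $e^{a'H_n}$ tend to infinity for $a'>a$ and to zero for $0<a'<a$.

\begin{example}[Every positive rational exponent occurs]
Let $m=1$ and $V(x)=|x|^qx$ with $q>0$. Then $a=q$ and $|x_n|=n^{-1/q+o(1)}$. For rational $q$, Theorems \ref{theo2} and \ref{theo3} apply with $\beta=1/q$. An irrational $q$ shows that semialgebraicity cannot simply be omitted.
\end{example}

\begin{example}[Theorem \ref{theo3} needs a potential]
Identify $\R^2$ with $\mathbb C$ and let $V(x)=(1+\mathrm i)|x|^2x$. In the polar frame, the symmetric part of the Jacobian is $|x|^2\left(\begin{smallmatrix}3&1\\1&1\end{smallmatrix}\right)$. So this polynomial map is monotone. Here $a=2$, and Theorem \ref{theo2} gives $|x_n|\asymp n^{-1/2}$. By \eqref{log}, the argument of $x_n$ tends to $-\infty$, and its increments tend to $0$. Every unit vector is therefore a cluster point of $x_n/|x_n|$.
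\end{example}

\begin{example}[Theorem \ref{theo2} needs monotonicity]
Let $m=2$, $1<b<2$ and
\[
V(\xi,\eta)=(\xi^4+\eta^2)\,(\xi,\ b\eta).
\]
This polynomial map is a monotone linear map multiplied by a factor which is positive outside the origin. Hence $f$ is pseudomonotone, and (A2)--(A5) hold. By \eqref{log} we have $a=\min\{4,2b\}=2b$, so $\|x_n\|=n^{-1/(2b)+o(1)}$. Thus every real exponent in $(1/4,1/2)$ occurs for a pseudomonotone polynomial problem of degree five in the plane.
\end{example}

\section{Conclusions}
We have classified the convergence rates of the explicit golden ratio algorithm on solvable, monotone, semialgebraic, Lipschitz-type equilibrium problems in $\R^m$. A run converges either linearly or with the exact order $n^{-\beta}$, where $\beta$ belongs to a finite set of rational numbers determined by the problem. The same holds for all proximal-like sequences. For problems with a semialgebraic convex potential, a sublinear run also has a limit direction.

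Two questions are not settled here. Our argument does not decide which elements of $\mathcal B(A)$ are attained, or from which starting points. Also, for EGRA the lower bound on $D_n$ holds at every large $n$, whereas the matching upper bound is proved only on average over $n\le k<2n$.

\end{document}
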